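# Robust Markov Decision Processes over Joint Likelihood Regions: An Exact Solution through Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard confidence region for the transition kernel of a Markov decision process (MDP) is a level set of the likelihood. This region couples all state-action pairs, so robust dynamic programming does not apply to it, and existing efficient methods approximate it. This paper determines the complexity of the discounted robust problem over the region itself. Suppose that the model has an absorbing zero-reward state, such as death or churn, that no action is known to exclude. We prove that the problem then has a saddle point, that a stationary randomized policy is optimal among all history-dependent policies, and that an $\epsilon$-optimal policy is computable in time polynomial in the input length and $\log(1/\epsilon)$. The proof uses a variational formula from large deviations theory to turn the max-min problem into one entropy maximization over flows. Without such a state, the same program is exact beyond an explicit sample size, provided that no policy optimal for the estimated model has a deterministic return. With no condition at all, even the evaluation of a fixed policy is strongly NP-hard.

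## 1. Introduction

An MDP used in practice is usually estimated from data, and a policy optimized for the estimate may perform poorly in the true system. A robust MDP addresses this risk by maximizing the worst-case value over a set of plausible transition kernels. If the set is a confidence region, the optimal value is a lower confidence bound on the performance of the selected policy.

The classical choice of region consists of all kernels whose log-likelihood is within a constant of the maximum. Robust dynamic programming, however, needs a *rectangular* set, that is, a product of separate sets for different states or state-action pairs. The likelihood region is not rectangular, because all pairs share one budget.

**Example 1 (Chronic Disease Management).** A registry records transitions between health states, including death. A planner seeks the treatment policy with the largest guaranteed quality-adjusted life expectancy. A rectangular enlargement of the likelihood region lets the entire statistical error occur again at every health state.

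**Example 2 (Customer Retention).** A firm estimates how promotions move customers between engagement levels or lead them to leave. It seeks the policy with the largest guaranteed lifetime value. Spreading promotions over several actions diversifies estimation error, but a set that is a product over state-action pairs gives no credit for this.

Nilim and El Ghaoui (2005) wrote down the joint likelihood region and then replaced it by its row-wise projections. Wiesemann et al. (2013) derived it from an observation history and also turned to conservative approximations. They showed that, for general convex nonrectangular sets, policy evaluation is strongly NP-hard and optimal policies can depend on the history. As far as we know, it has remained open whether the problem over the likelihood region itself can be solved efficiently.

There are three obstacles. First, the value of a policy is not convex in the kernel, so even the inner problem is nonconvex. Second, the shared budget rules out the usual Bellman recursion. Third, the kernel is chosen once, so a policy might gain by learning it along the trajectory.

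### 1.1. Main Contributions

**1.1.1. Structure.** For models with a failure state, we prove that the robust problem has a saddle point and a stationary optimal policy (Theorem 1). This holds for all data sets and radii. More generally, it holds for every ambiguity set that is compact and convex in the logarithms of the non-failure transition probabilities.

**1.1.2. Algorithm.** We express the logarithm of the robust value as an explicit concave program with linear constraints (Theorem 2). This gives polynomial-time algorithms for robust optimization and robust evaluation (Theorem 3). To our knowledge, they are the first for the joint likelihood region with no error floor. They also apply when many state-action pairs share one unknown distribution (Theorem 6).

**1.1.3. Boundary of Tractability.** Without a failure state, the error of our program is at most of order one over the smallest sample size of a pair. For nondegenerate models, the error is zero once the counts pass an explicit threshold (Theorem 4). The unrestricted problem is strongly NP-hard, even with one action and discount factor $1/2$ (Theorem 5).

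### 1.2. Literature Review

**1.2.1. Robust MDPs.** Rectangular models are treated by Iyengar (2005), Nilim and El Ghaoui (2005), and Wiesemann et al. (2013). Tractable forms of coupling include $k$-rectangular sets (Mannor et al. 2016) and factor models (Goyal and Grand-Clément 2023). Kumar et al. (2025) study nonrectangular norm balls. These results do not cover the likelihood region.

The closest algorithms are those of Li et al. (2023) for general nonrectangular sets. Their Langevin method is globally convergent but has no polynomial time bound. Their efficient method has an error that grows with the distance of the set from rectangularity. Our method is both polynomial and arbitrarily accurate on the sets that we study. Our hardness result also differs from that of Wiesemann et al. (2013), whose reduction is free to design the ambiguity set. Ours must use a single likelihood constraint.

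**1.2.2. Large Deviations for MDPs.** Our method comes from Hu et al. (2026), who characterize the error exponent of fixed-budget policy identification. In the proof of their Lemma 2, they write the logarithm of a Perron eigenvalue as a maximum over state-action flows, using Varadhan's formula. They then exchange the flow with the tilting parameters by Sion's theorem, and eliminate the policy term by matching it to the flow. They do not consider robust control.

We apply the same three steps to the logarithm of the discounted value. The adversary's log-probabilities take the role of the tilting parameters. Related variational formulas appear in risk-sensitive control (Anantharam and Borkar 2017) and in planning by inference (Dayan and Hinton 1997, Toussaint and Storkey 2006).

Li et al. (2021, 2025) use large deviations to justify likelihood-type regions under the average-reward criterion, and arrive at nonconvex programs. Ariu et al. (2025) meet a related fixed-policy program in sequential testing and approach it by policy gradients.

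**1.2.3. Geometric Programming and Likelihood Inference.** Convexity in logarithmic coordinates goes back to Kingman (1961), and entropy duals of geometric programs to Duffin et al. (1967). Cubuktepe et al. (2017) use geometric programs with substochastic rows as relaxations in parametric verification. Thomas and Grunkemeier (1975) obtain likelihood intervals for survival probabilities by adjusting the numbers at risk. Our formula for the worst-case kernel extends their adjustment from a single path to a controlled network.

Section 2 formulates the problem and establishes the saddle point. Section 3 gives the algorithm. Section 4 treats models without a failure state and models with shared parameters. Section 5 works out an example, and Section 6 concludes. The proofs are in the Electronic Companion.

## 2. Robust Control over Likelihood Regions

This section introduces the model, represents its value by flows, and derives the structure of optimal policies.

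### 2.1. Discounted MDPs and Likelihood Regions

The model has the following components:

- a finite set $\mathcal S$ of $S$ *live* states, and an absorbing *failure state* $\dagger$ with zero reward;
- a finite action set $\mathcal A$ and known rewards $r_{sa}\in[0,1]$ at the live states;
- an initial distribution $\mu$ on $\mathcal S$ and a discount factor $\gamma\in(0,1)$, with $H:=1/(1-\gamma)$;
- a set $\mathcal E\subseteq\mathcal S\times\mathcal A\times\mathcal S$ of admissible live transitions, which may be all of them.

A *kernel* is an array $p_{sas'}\ge0$ that vanishes outside $\mathcal E$ and satisfies
$$p_{sa\dagger}:=1-\sum_{s'\in\mathcal S}p_{sas'}\ge0 .$$
Thus failure is admissible from every pair, although it need not occur in the data. Section 4.1 removes this feature.

For a policy $\pi$, possibly randomized and history-dependent, let
$$J(\pi,p):=\mathbb E^{\pi}_{p}\Big[\sum_{t\ge0}\gamma^tr_{s_ta_t}\Big],\qquad J^*(p):=\max_\pi J(\pi,p).$$
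The maximum is attained by a deterministic stationary policy (Puterman 1994). For stationary $\pi$, we write $V^\pi_p$ for the value function and
$$d^\pi_p(s,a):=\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a)$$
for the occupancy measure.

The data are transition counts $N_{saj}\in\{0,1,\dots\}$, where $j\in\mathcal S\cup\{\dagger\}$, supported on admissible transitions. Put $N_{sa}:=\sum_jN_{saj}$ and $\hat p_{saj}:=N_{saj}/N_{sa}$. If $N_{sa}=0$, put $\hat p_{sa\dagger}:=1$. For a radius $\rho>0$, the *likelihood region* is
$$\mathcal P:=\{p:D(p)\le\rho\},\qquad D(p):=\sum_{s,a,j}N_{saj}\log\frac{\hat p_{saj}}{p_{saj}}=\sum_{s,a}N_{sa}\,\mathrm{KL}(\hat p_{sa}\|p_{sa}).$$
Throughout, a term with coefficient zero is zero. The robust problem is
$$v:=\sup_\pi\ \inf_{p\in\mathcal P}J(\pi,p),\tag{1}$$
where the supremum is over all history-dependent randomized policies.

The following property will replace rectangularity.

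**Definition 1.** A set of kernels is *log-convex* if its members have a common set $\mathcal E_+$ of live transitions with positive probability, and the vectors $(\log p_e)_{e\in\mathcal E_+}$ form a nonempty compact convex set.

**Lemma 1.** *Let $\mathcal E_+$ be the set of observed live transitions, and let $\mathcal P_+$ consist of the kernels in $\mathcal P$ that vanish on $\mathcal E\setminus\mathcal E_+$. Then $\mathcal P_+$ is log-convex. For each $p\in\mathcal P$, some $p_+\in\mathcal P_+$ satisfies $J(\pi,p_+)\le J(\pi,p)$ for all policies $\pi$.*

The failure state matters here because the entrywise geometric mean of two distributions can have total mass below one. The state $\dagger$ receives the missing mass.

### 2.2. A Variational Formula for the Value

A *flow* is a nonnegative triple $z=(\alpha,\sigma,\eta)$. The vector $\alpha$ is a probability distribution on the support of $\mu$. The number $\sigma_{sa}$ is the amount that stops at $(s,a)$. The number $\eta_{sas'}$ is the amount sent along $(s,a,s')\in\mathcal E_+$. We require
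$$\eta_s=\alpha_s+\sum_{s',a'}\eta_{s'a's}\quad(s\in\mathcal S),\qquad\text{where}\quad\eta_{sa}:=\sigma_{sa}+\sum_{s'}\eta_{sas'},\quad\eta_s:=\sum_a\eta_{sa}.\tag{2}$$
The *mass* of $z$ is $\sum_s\eta_s$. Its policy is $\pi_z(a|s):=\eta_{sa}/\eta_s$, taken to be uniform when $\eta_s=0$.

For a nonnegative vector $m$, let $|m|:=\sum_jm_j$ and
$$\mathrm{Ent}(m):=\sum_jm_j\log\frac{|m|}{m_j}.$$
This function is continuous and concave. When $r_{\min}:=\min_{s,a}r_{sa}>0$, define
$$\Phi_0(z):=\sum_s\alpha_s\log\frac{\mu_s}{\alpha_s}+\sum_{s,a}\Big[\mathrm{Ent}\big(\sigma_{sa},(\eta_{sas'})_{s'}\big)+\sigma_{sa}\log r_{sa}\Big]+\log\gamma\sum_{e\in\mathcal E_+}\eta_e,$$
$$\Phi(z,p):=\Phi_0(z)+\sum_{e\in\mathcal E_+}\eta_e\log p_e,\qquad K(z,\pi):=\sum_s\eta_s\,\mathrm{KL}\big(\pi_z(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$
Lemma 2 is a discounted counterpart of the formula used by Hu et al. (2026).

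**Lemma 2.** *Suppose that $r_{\min}>0$. Let $p$ have live support $\mathcal E_+$, and let $\pi$ be stationary. Then*
$$\log J(\pi,p)=\max_z\{\Phi(z,p)-K(z,\pi)\}.$$
*With $V=V^\pi_p$, $d=d^\pi_p$ and $J=J(\pi,p)$, the unique maximizer is*
$$\alpha_s=\frac{\mu_sV(s)}{J},\qquad\sigma_{sa}=\frac{d(s,a)r_{sa}}{J},\qquad\eta_{sas'}=\frac{\gamma\,d(s,a)\,p_{sas'}V(s')}{J}.\tag{3}$$
*Its mass is at most $B:=H^2/r_{\min}$.*

Since $K\ge0$ and $K(z,\pi_z)=0$, Lemma 2 gives
$$\Phi(z,p)\le\log J(\pi_z,p),\qquad\max_{z:\ \mathrm{mass}\le B}\Phi(z,p)=\log J^*(p).\tag{4}$$
The function $\Phi$ is concave in $z$ and affine in $\log p$. Moreover, the policy $\pi_z$ in (4) does not depend on $p$.

### 2.3. Saddle Points and Stationary Policies

**Theorem 1.** *Let $\mathcal Q$ be the likelihood region $\mathcal P$ or any log-convex set of kernels. For all rewards in $[0,1]$, there are a stationary randomized policy $\pi^*$ and a kernel $p^*\in\mathcal Q$ such that*
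$$J(\pi,p^*)\le J(\pi^*,p^*)\le J(\pi^*,p)$$
*for every history-dependent policy $\pi$ and every $p\in\mathcal Q$. In particular, $v=\min_{p\in\mathcal P}J^*(p)$.*

Hence learning the kernel along the trajectory cannot improve the worst-case guarantee. Even being told the kernel cannot improve it. Section 5 shows that a stationary optimal policy may have to randomize.

## 3. Algorithm for the Robust Problem

We first solve the adversary's problem in closed form, and then optimize over the flow.

### 3.1. Optimal Flow

Given a flow $z$ and a multiplier $\lambda\ge0$, define the *residual counts*
$$m_{saj}:=\lambda N_{saj}-\eta_{saj},\qquad j\in\mathcal S\cup\{\dagger\},$$
where $\eta_{saj}:=0$ outside $\mathcal E_+$. Write $m_{sa}:=(m_{saj})_j$. Consider the program
$$\max_{z\text{ a flow},\ \lambda\ge0,\ m\ge0}\ \Psi(z,\lambda):=\Phi_0(z)+\sum_{s,a}\mathrm{Ent}(m_{sa})-\lambda\Big(\rho+\sum_{s,a}\mathrm{Ent}\big((N_{saj})_j\big)\Big).\tag{5}$$
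It has a concave objective, linear constraints, and $O(S|\mathcal A|+|\mathcal E_+|)$ variables.

**Theorem 2.** *Suppose that $r_{\min}>0$.*

*(i) Every feasible point of (5) satisfies $\inf_{p\in\mathcal P}J(\pi_z,p)\ge e^{\Psi(z,\lambda)}$.*

*(ii) The optimal value of (5) is $\log v$. It is attained at a point with mass at most $B$ and $\lambda\le H/(\rho r_{\min})$.*

*(iii) Let $(z,\lambda)$ be any maximizer, and let $p^*$ minimize $J^*$ over $\mathcal P_+$. Then $\pi_z$ is optimal for (1), the flow $z$ is given by (3) for $(\pi_z,p^*)$, and*
$$m_{saj}=|m_{sa}|\,p^*_{saj}\qquad\text{for all }s,a,j.$$

Part (iii) has a statistical interpretation. The flow (3) describes the trajectories that earn reward. The adversary deletes the fractional counts $\eta/\lambda$ from the data and fits the maximum likelihood kernel to what remains. An unobserved failure can receive positive probability only in a row with no remaining data.

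### 3.2. Flow Algorithm

**Algorithm 1.** The input is a model, counts $N$, a radius $\rho$, and an accuracy $\epsilon\in(0,1)$.

1. Replace each reward $r_{sa}$ by $\max\{r_{sa},\epsilon/(4H)\}$.
2. Add the two bounds in Theorem 2(ii) to (5). Compute a feasible point $(z,\lambda)$ whose objective is within $\epsilon/(4H)$ of the optimum.
3. Return $\pi_z$ and a rational number $\underline v\in[e^{\Psi(z,\lambda)}-\epsilon/2,\ e^{\Psi(z,\lambda)}-\epsilon/4]$.

### 3.3. Optimality Analysis

All inputs are rational and written in binary, including $\gamma$, $\rho$, and the counts.

**Theorem 3.** *Algorithm 1 can be implemented in time polynomial in the input length and $\log(1/\epsilon)$. Its output satisfies*
$$v-\epsilon\le\underline v\le\inf_{p\in\mathcal P}J(\pi_z,p)\le v.$$
*For any given rational stationary policy $\pi$, the value $\inf_{p\in\mathcal P}J(\pi,p)$ can also be computed to accuracy $\epsilon$ within such a time bound.*

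## 4. Extensions to General Models

### 4.1. Models without a Failure State

Suppose now that failure is impossible. Then $N_{sa\dagger}=0$ for all pairs, and the problem becomes
$$v^\circ:=\sup_\pi\inf_{p\in\mathcal P^\circ}J(\pi,p),\qquad\mathcal P^\circ:=\{p\in\mathcal P:p_{sa\dagger}=0\text{ for all }s,a\}.$$
We can still run Algorithm 1 with a fictitious failure state. Its guarantee remains valid because $\mathcal P^\circ\subseteq\mathcal P$.

To measure the loss, assume that $N_{\min}:=\min_{s,a}N_{sa}\ge1$. Let $\kappa:=\sum_{s,a}N_{sa}/N_{\min}$, and let $n_{\min}$ be the smallest positive transition count. Let $\hat V$ be the optimal value function under $\hat p$. For a function $f$ on $\mathcal S$, let $\mathrm{osc}_{sa}(f)$ be its maximum minus its minimum over the observed successors of $(s,a)$. Define
$$w:=\min_{\pi\text{ stationary}}\Big\{J^*(\hat p)-J(\pi,\hat p)+\gamma\sum_{s,a}d^\pi_{\hat p}(s,a)\,\mathrm{osc}_{sa}(\hat V)\Big\}.$$
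This is a linear program in the occupancy measure. Its value is positive unless some policy optimal for $\hat p$ has a discounted return that is determined by the initial state.

**Theorem 4.** *(i) We have $v\le v^\circ\le v+H^2\rho/N_{\min}$.*

*(ii) Suppose that $r_{\min}>0$, $w>0$, and*
$$n_{\min}>100\,\rho\,H^4(H+\kappa)^2/w^2.\tag{6}$$
*Then $v^\circ=v$, the problem over $\mathcal P^\circ$ has a saddle point with a stationary policy, and Algorithm 1 solves it to accuracy $\epsilon$.*

Positive rewards can always be arranged here, since replacing $r$ by $(1+r)/2$ changes all values over $\mathcal P^\circ$ by the same affine map. Some condition is needed, however, as the next result shows.

**Theorem 5.** *It is NP-hard to approximate $v^\circ$ within additive error $S^{-14}$. This holds with one action, $\gamma=1/2$, $\rho=1$, all transitions between live states admissible, and counts at most $S^{15}$.*

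The hard instances have $w=0$, and all their positive counts grow polynomially with $S$.

### 4.2. Models with Shared Parameters

In inventory and queueing models, many pairs depend on the same unknown distribution. Let $\theta_1,\dots,\theta_L$ be unknown distributions, where $\theta_l$ is defined on a finite set $\Xi_l\cup\{\dagger\}$. The pair $(s,a)$ draws an outcome $\xi$ from $\theta_{l(s,a)}$. It fails if $\xi=\dagger$, and otherwise moves to a known state $f(s,a,\xi)$.

Given counts $N_{l\xi}$ with empirical distributions $\hat\theta_l$, the likelihood region is defined by $\sum_{l,\xi}N_{l\xi}\log(\hat\theta_{l\xi}/\theta_{l\xi})\le\rho$. The adversary must use the same $\theta_l$ at every pair that shares it and at every time.

**Theorem 6.** *Theorems 1–3 hold for this model. In (5), the transition flows are indexed by $(s,a,\xi)$, the rows of counts are indexed by $l$, and*
$$m_{l\xi}:=\lambda N_{l\xi}-\sum_{(s,a):\,l(s,a)=l}\eta_{sa\xi}.$$

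## 5. An Illustrative Example

Consider $k$ customer segments with a uniform initial distribution, one action, and reward one per period. In each segment, the data contain $n/2$ renewals (self-transitions) and $n/2$ departures (failures). Let
$$q(x):=\tfrac12\big(1-\sqrt{1-e^{-2x}}\big),$$
the smaller solution of $\mathrm{KL}(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(q))=x$.

The value is convex and symmetric in the logarithms of the renewal probabilities. By Lemma 1, some worst-case kernel is therefore symmetric. The rectangular hull of the same region instead gives each segment the full budget. The two robust values are
$$v=\frac1{1-\gamma\,q(\rho/(kn))},\qquad v_{\mathrm{rect}}=\frac1{1-\gamma\,q(\rho/n)}.$$
As $n\to\infty$, the deduction from the nominal value under the hull is asymptotically $\sqrt k$ times the exact one.

Now reinterpret the $k$ rows as $k$ actions at one state. The robust value is again $v$. By the symmetry and concavity of (5), the uniform policy attains it. Every deterministic stationary policy guarantees only $v_{\mathrm{rect}}$.

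## 6. Conclusions

We have shown that discounted robust MDPs over joint likelihood regions are solvable in polynomial time when failure is admissible, and that they have stationary optimal policies. Without a failure state, the same holds for nondegenerate models with enough data, while the general problem is strongly NP-hard. Our results do not cover the average-reward criterion. We also leave open the best accuracy attainable in polynomial time without a failure state, between the bounds of Theorems 4(i) and 5.

---

# Electronic Companion: Proofs of Statements

## EC.1. Proof of Theorem 1

**Proof of Lemma 1.** For any policy, summing over live paths gives
$$J(\pi,p)=\sum_{t\ge0}\gamma^t\sum_{s_0,a_0,\dots,s_t,a_t}\mu_{s_0}\,r_{s_ta_t}\prod_{i=0}^{t}\pi(a_i|s_0,a_0,\dots,s_i)\prod_{i=0}^{t-1}p_{s_ia_is_{i+1}}.$$
Thus $J(\pi,p)$ is nondecreasing in every live entry of $p$. Let $p_+$ be obtained by moving the mass of all unobserved live transitions to $\dagger$. This increases neither $J(\pi,\cdot)$ nor $D$, which proves the second assertion.

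For the first, put $x_e=\log p_e$ for $e\in\mathcal E_+$ and $C_N:=\sum_{s,a}\mathrm{Ent}((N_{saj})_j)$. Then
$$D(p)=-\sum_{e\in\mathcal E_+}N_ex_e-\sum_{s,a}N_{sa\dagger}\log p_{sa\dagger}-C_N,\qquad p_{sa\dagger}=1-\sum_{s':(s,a,s')\in\mathcal E_+}e^{x_{sas'}}.$$
Each $p_{sa\dagger}$ is concave in $x$. Hence the constraints $p_{sa\dagger}\ge0$ define a closed convex set, and $D$ is convex and lower semicontinuous on it.

Every term $-N_{saj}\log p_{saj}$ is nonnegative. So $D\le\rho$ implies $-(\rho+C_N)\le x_e\le0$. The set is therefore compact, and it contains $\log\hat p$. ∎

**Proof of Lemma 2.** We use Gibbs' inequality. For a probability vector $q$ and a nonzero vector $c\ge0$,
$$\sum_iq_i\log(c_i/q_i)\le\log|c|,$$
with equality exactly when $q=c/|c|$.

We have $r_{\min}\le V(s)\le H$ for all $s$. Fix a flow with $K(z,\pi)<\infty$ and a state with $\eta_s>0$. Take $q$ to have entries $\sigma_{sa}/\eta_s$ and $\eta_{sas'}/\eta_s$. Take the corresponding entries of $c$ to be $\pi(a|s)r_{sa}$ and $\gamma\pi(a|s)p_{sas'}V(s')$. The Bellman equation gives $|c|=V(s)$. Multiplying Gibbs' inequality by $\eta_s$ yields
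$$\sum_a\Big[\mathrm{Ent}\big(\sigma_{sa},(\eta_{sas'})_{s'}\big)+\sigma_{sa}\log r_{sa}+\sum_{s'}\eta_{sas'}\log\big(\gamma p_{sas'}V(s')\big)-\eta_{sa}\log\frac{\pi_z(a|s)}{\pi(a|s)}\Big]\le\eta_s\log V(s).$$
Sum over $s$ and use (2) to cancel the terms $\log V(s')$. A second application of Gibbs' inequality gives
$$\Phi(z,p)-K(z,\pi)\le\sum_s\alpha_s\log\frac{\mu_sV(s)}{\alpha_s}\le\log J.$$

Equality holds throughout if and only if
$$\alpha_s=\frac{\mu_sV(s)}{J},\qquad\sigma_{sa}=\frac{\eta_s\pi(a|s)r_{sa}}{V(s)},\qquad\eta_{sas'}=\frac{\eta_s\gamma\pi(a|s)p_{sas'}V(s')}{V(s)}.$$
The last two conditions hold trivially when $\eta_s=0$. Under these conditions, (2) says that $y_s:=J\eta_s/V(s)$ solves
$$y_{s'}=\mu_{s'}+\gamma\sum_{s,a}y_s\,\pi(a|s)\,p_{sas'}.$$
The unique solution is $y_s=\sum_ad(s,a)$, which gives (3).

Conversely, for the triple (3), the Bellman equation gives $\eta_s=V(s)\sum_ad(s,a)/J$. So (3) satisfies (2) and all the equality conditions. Its mass is at most $H^2/J\le B$. ∎

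**Proof of Theorem 1.** By Lemma 1, it suffices to treat a log-convex set $\mathcal Q$. First suppose that $r_{\min}>0$.

The flows of mass at most $B$ form a nonempty compact convex set, as do the logarithms of the kernels in $\mathcal Q$. The function $\Phi$ is continuous, concave in the first variable, and affine in the second. By the minimax theorem (Sion 1958), it has a saddle point $(z^*,p^*)$ on these sets. Put $\pi^*:=\pi_{z^*}$. By (4), every $p\in\mathcal Q$ satisfies
$$\log J(\pi^*,p)\ge\Phi(z^*,p)\ge\Phi(z^*,p^*)=\max_{z:\ \mathrm{mass}\le B}\Phi(z,p^*)=\log J^*(p^*).$$
Since $J^*(p^*)\ge J(\pi,p^*)$ for every history-dependent $\pi$, the pair $(\pi^*,p^*)$ is a saddle point of $J$.

For general rewards, apply this result to $\max\{r_{sa},1/i\}$ for $i=1,2,\dots$. This changes each value of $J$ by at most $H/i$. The stationary policies and $\mathcal Q$ are compact, and $J$ is continuous on their product. Any limit point of the resulting saddle points satisfies $J(\pi^*,p)\ge J^*(p^*)$ for all $p\in\mathcal Q$. ∎

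## EC.2. Proof of Theorem 2

Let $\mathcal X$ be the set of kernels with live support $\mathcal E_+$ and $D(p)<\infty$. For $p\in\mathcal X$, any flow $z$, and any $\lambda\ge0$, collecting the coefficients of $\log p_{saj}$ gives
$$\Phi(z,p)+\lambda(D(p)-\rho)=\Phi_0(z)-\sum_{s,a,j}m_{saj}\log p_{saj}-\lambda(\rho+C_N).\tag{EC.1}$$
If $m\ge0$, this becomes
$$\Phi(z,p)+\lambda(D(p)-\rho)=\Psi(z,\lambda)+\sum_{s,a:\ m_{sa}\ne0}|m_{sa}|\,\mathrm{KL}\Big(\frac{m_{sa}}{|m_{sa}|}\,\Big\|\,p_{sa}\Big).\tag{EC.2}$$

*Part (i).* For $p\in\mathcal P_+$, relations (EC.2) and (4) give
$$\Psi(z,\lambda)\le\Phi(z,p)\le\log J(\pi_z,p).\tag{EC.3}$$
Lemma 1 extends the bound on $J(\pi_z,p)$ to all of $\mathcal P$.

*Part (ii).* Part (i) shows that the value of (5) is at most $\log v$. For the converse, let $(z^*,p^*)$ be the saddle point of $\Phi$ constructed for $\mathcal P_+$. Then $\Phi(z^*,p^*)=\log v$.

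In logarithmic coordinates, $p^*$ minimizes the affine function $\Phi(z^*,\cdot)$ over the convex set $\mathcal X$, subject to the convex constraint $D\le\rho$. Slater's condition holds because $D(\hat p)=0<\rho$. Hence some $\lambda\ge0$ satisfies
$$\log v=\inf_{p\in\mathcal X}\{\Phi(z^*,p)+\lambda(D(p)-\rho)\}.\tag{EC.4}$$

Suppose that $m_e<0$ for some $e\in\mathcal E_+$. Start from $\hat p$ and let $p_e\downarrow0$, moving its mass to $\dagger$. Then (EC.1) tends to $-\infty$, which contradicts (EC.4). Also $m_{sa\dagger}=\lambda N_{sa\dagger}\ge0$. Thus $(z^*,\lambda)$ is feasible for (5).

For $t\in(0,1)$, put $p_{sa}=(1-t)m_{sa}/|m_{sa}|+t\hat p_{sa}$ when $m_{sa}\ne0$, and $p_{sa}=\hat p_{sa}$ otherwise. This kernel lies in $\mathcal X$, and the sum in (EC.2) tends to zero as $t\downarrow0$. So the infimum in (EC.4) equals $\Psi(z^*,\lambda)$.

Finally, taking $p=\hat p$ in (EC.4) gives $\log r_{\min}\le\log v\le\log H-\lambda\rho$. Hence $\lambda\le H/(\rho r_{\min})$.

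*Part (iii).* Optimality of $\pi_z$ follows from (i) and (ii). By Theorem 1, $J(\pi_z,p^*)\le J^*(p^*)=v$. So both inequalities in (EC.3) are equalities at $p=p^*$. The first equality forces every divergence in (EC.2) to vanish. The second, together with uniqueness in Lemma 2, gives (3). ∎

## EC.3. Proof of Theorem 3

We use the following result of Grötschel et al. (1988, Section 4.3). Suppose that a convex body is contained in a known ball, contains a known ball, and has a weak membership oracle. Then weak linear optimization over it, with tolerance $\delta$, takes oracle time polynomial in the encoding length and $\log(1/\delta)$.

Let $Z$ be the feasible set in Step 2. It is a nonempty rational polytope of polynomial encoding length. By linear programming, we can compute coordinates for its affine hull and a ball inside $Z$ in those coordinates, all with polynomial encoding length. The formula for $\Psi$ gives a bound $|\Psi|\le M$ on $Z$ with $\log M$ polynomial. Consider the convex body
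$$\mathcal K:=\{(y,t):y\in Z,\ -M-2\le t\le\Psi(y)\}.$$
It has known inner and outer balls, of radii $R_0$ and $R_1$. It also has a polynomial-time weak membership oracle: test $y\in Z$ exactly, and evaluate the logarithms in $\Psi(y)$ to the requested precision.

Weakly maximize $t$ over $\mathcal K$. Contracting the output toward the center of the inner ball by the factor $(1+\delta/R_0)^{-1}$ places it in $\mathcal K$. The total loss in $t$ is $O(\delta R_1/R_0)$. A tolerance $\delta$ of polynomial encoding length therefore implements Step 2.

Let $J'$ and $v'$ refer to the rewards from Step 1. Then $J\le J'\le J+\epsilon/4$ and $v\le v'\le H$. By Theorem 2,
$$\inf_{p\in\mathcal P}J(\pi_z,p)\ge e^{\Psi(z,\lambda)}-\epsilon/4\ge\underline v,\qquad e^{\Psi(z,\lambda)}\ge v'e^{-\epsilon/(4H)}\ge v-\epsilon/4.$$
Hence $\underline v\ge v-\epsilon$.

To evaluate a given $\pi$, perturb the rewards in the same way and restrict the flows to the actions used by $\pi$. On these flows, $\Phi-K(\cdot,\pi)$ is continuous, concave in $z$, and affine in $\log p$. By Lemma 2 and the minimax theorem, it has a saddle point with value $\log\min_{p\in\mathcal P}J'(\pi,p)$.

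Now subtract $K(z,\pi)$ from both sides of (EC.1) and (EC.2). The proof of Theorem 2(i)–(ii) shows that this saddle value is the maximum of $\Psi-K(\cdot,\pi)$, with the same bounds on the mass and on $\lambda$. This objective is concave, so the preceding algorithm applies. ∎

## EC.4. Proof of Theorem 4

We use a standard perturbation bound. Suppose that $\sum_{s'\in\mathcal S}|p_{sas'}-p'_{sas'}|\le\varepsilon$ for all $(s,a)$. The resolvent identity gives, for every stationary $\pi$,
$$\|V^\pi_p-V^\pi_{p'}\|_\infty\le\varepsilon H^2,\qquad\|d^\pi_p-d^\pi_{p'}\|_1\le\varepsilon H^2.\tag{EC.5}$$
Maximizing over $\pi$ gives the first bound for optimal value functions as well. Throughout, let $p^*$ minimize $J^*$ over $\mathcal P_+$.

*Part (i).* The inclusion $\mathcal P^\circ\subseteq\mathcal P$ gives $v\le v^\circ$. Define $p^\circ_{sas'}:=p^*_{sas'}/(1-p^*_{sa\dagger})$. Then
$$\rho\ge D(p^*)=D(p^\circ)+\sum_{s,a}N_{sa}\log\frac1{1-p^*_{sa\dagger}}.$$
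Thus $p^\circ\in\mathcal P^\circ$ and $p^*_{sa\dagger}\le\rho/N_{\min}$. By (EC.5),
$$v^\circ\le J^*(p^\circ)\le J^*(p^*)+H^2\rho/N_{\min}=v+H^2\rho/N_{\min}.$$

*Part (ii).* It suffices to show that $p^*\in\mathcal P^\circ$, because the saddle point over $\mathcal P$ is then a saddle point over $\mathcal P^\circ$.

We first show that $p^*$ is close to $\hat p$. Put $\varepsilon:=2\sqrt{\rho/n_{\min}}$. Since $w\le H^2$ and $H+\kappa\ge2$, condition (6) gives $\varepsilon<1/10$. Let $u_e:=p^*_e/\hat p_e$ for $e\in\mathcal E_+$. The live entries of each row of $p^*$ sum to at most one, so $\sum_eN_e(u_e-1)\le0$. Therefore
$$\sum_eN_e(u_e-1-\log u_e)\le D(p^*)\le\rho.$$
For all $u>0$ we have $u-1-\log u\ge\frac14\min\{(u-1)^2,\frac14\}$. It follows that $|u_e-1|\le\varepsilon$ and $|1/u_e-1|\le2\varepsilon$. In particular, (EC.5) applies to $p^*$ and $\hat p$.

Next, let $(z,\lambda)$ maximize (5), and put $\pi=\pi_z$, $V=V^\pi_{p^*}$ and $d=d^\pi_{p^*}$. Substituting Theorem 2(iii) into $\lambda N_{sas'}=m_{sas'}+\eta_{sas'}$ gives
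$$\frac{\lambda vN_{sa}}{u_{sas'}}=v|m_{sa}|+\gamma\,d(s,a)V(s'),\qquad(s,a,s')\in\mathcal E_+.$$
Taking oscillations in $s'$, we obtain
$$\gamma\,d(s,a)\,\mathrm{osc}_{sa}(V)\le4\varepsilon\lambda vN_{sa}.\tag{EC.6}$$

Suppose that $p^*_{sa\dagger}>0$ for some pair. Since $m_{sa\dagger}=0$, Theorem 2(iii) forces $m_{sa}=0$. For this pair, (3) gives
$$\lambda vN_{sa}=v\sum_{s'}\eta_{sas'}\le H^2.$$
So $\lambda v\le H^2/N_{\min}$. Summing (EC.6) over all pairs yields
$$\gamma\sum_{s,a}d(s,a)\,\mathrm{osc}_{sa}(V)\le4\varepsilon H^2\kappa.$$

We now transfer this bound to $\hat p$. Since $J(\pi,p^*)=J^*(p^*)$, the policy $\pi$ uses only optimal actions for $p^*$ at the states that it reaches. At these states, $V$ equals the optimal value function of $p^*$, and so $|V-\hat V|\le\varepsilon H^2$. These states include every observed successor of a pair with $d(s,a)>0$.

Hence replacing $V$ by $\hat V$ in the last sum adds at most $2\varepsilon H^3$. Replacing $d$ by $d^\pi_{\hat p}$ then adds at most $\varepsilon H^3$. Also, (EC.5) gives $J^*(\hat p)-J(\pi,\hat p)\le2\varepsilon H^2$. Therefore
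$$w\le\varepsilon H^2(4\kappa+3H+2)\le10\sqrt{\rho/n_{\min}}\,H^2(H+\kappa),$$
which contradicts (6). ∎

## EC.5. Proof of Theorem 5

Computing the independence number of a 3-regular graph is NP-hard (Garey and Johnson 1979, Problem GT20). Take such a graph with $\nu$ vertices, edge set $E$, adjacency matrix $\mathbf A$, and independence number $k$. We may assume that $\nu$ is large. The theorem of Motzkin and Straus (1965) gives
$$\delta^\top(I+\mathbf A)\delta\ge\frac1k\Big(\sum_u\delta_u\Big)^2\qquad\text{for all }\delta\ge0.\tag{EC.7}$$
Put $M:=\nu^5$ and $\varepsilon:=1/M$. All constants in $O(\cdot)$ below are absolute.

*Construction.* There is one state for each edge, one for each vertex, and two further states $b$ and $o$. The initial distribution is uniform on $E$, and $\gamma=1/2$ and $\rho=1$. The rewards are $1+\tilde r$, with $\tilde r$ and the data as follows.

| State | $\tilde r$ | Observed transitions |
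|---|---|---|
| edge $e=uu'$ | $0$ | $2M$ to $u$ and $2M$ to $u'$ |
| vertex $u$ | $-5/6$ | $9M$ to $o$ |
| $b$ | $-1$ | $M^3$ to $o$ |
| $o$ | $0$ | $M^3$ to $o$ |

Let $V$ and $\tilde J=J-2$ be the values for the rewards $\tilde r$, and define
$$G(p):=24|E|\big(-\tilde J(p)-5/12\big).$$
We prove that
$$\max_{p\in\mathcal P^\circ}G(p)=\varepsilon-\frac{\varepsilon^2}{72k}+O(\varepsilon^{5/2}).\tag{EC.8}$$

For $p\in\mathcal P^\circ$, the rows of $b$ and $o$ are within $2\varepsilon^3$ of their empirical rows in $\ell_1$. Resetting them to the empirical rows does not increase $D$. By (EC.5), it changes $G$ by $O(\nu\varepsilon^3)=O(\varepsilon^{5/2})$. We may therefore fix these two rows, so that $V(o)=0$ and $V(b)=-1$.

*Parametrization.* Let $\delta_u$ be the probability that $u$ moves to a state other than $o$. For an edge $e=uu'$, write the probabilities of moving to $u$ and $u'$ as $(1-\ell_e)(1+t_e)/2$ and $(1-\ell_e)(1-t_e)/2$. The constraint $D\le1$ reads
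$$-9\sum_u\log(1-\delta_u)-\sum_e\big[4\log(1-\ell_e)+2\log(1-t_e^2)\big]\le\varepsilon.\tag{EC.9}$$
Put $x:=\sum_u\delta_u$ and $\ell:=\sum_e\ell_e$. Then (EC.9) implies
$$9x+\tfrac92\sum_u\delta_u^2+4\ell+2\sum_et_e^2\le\varepsilon.\tag{EC.10}$$

All values are at least $-1$. Indeed, suppose that the minimum value is $c<-1$. Each edge state has $V(e)\ge c/2>c$. Each vertex state has $V(u)\ge-5/6+\delta_uc/2>c$, because $\delta_u\le1/9$. So no state attains the minimum, a contradiction.

It follows that $V(u)\ge-5/6-\delta_u/2$, and then
$$-V(e)\le\frac5{12}+\frac{\delta_u+\delta_{u'}+t_e(\delta_u-\delta_{u'})}{8}+\frac{\ell_e}{12}.$$
Summing over the edges of the 3-regular graph gives
$$G\le9x+3\sum_{e=uu'}t_e(\delta_u-\delta_{u'})+2\ell.\tag{EC.11}$$
Equality holds if $\ell=0$ and each vertex sends all the mass $\delta_u$ to $b$.

*Lower bound in (EC.8).* Put $\delta_u=x/k$ on a maximum independent set, and $\delta_u=0$ elsewhere. Send this mass to $b$. Take $\ell=0$ and $t_e=\frac34(\delta_u-\delta_{u'})$. Exactly $3k$ edges meet the independent set, so
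$$G=9x+\frac{27x^2}{4k}.$$
The left side of (EC.9) equals $9x+63x^2/(8k)+O(x^3)$. Choose $x$ to make it equal to $\varepsilon$. Then $x=\varepsilon/9+O(\varepsilon^2)$ and
$$G=\varepsilon-\frac{9x^2}{8k}+O(\varepsilon^3)=\varepsilon-\frac{\varepsilon^2}{72k}+O(\varepsilon^3).$$

*Upper bound in (EC.8).* Combine (EC.10) and (EC.11) with the inequality $3ty-2t^2\le9y^2/8$. This gives
$$G\le\varepsilon-2\ell-\tfrac92\sum_u\delta_u^2+\tfrac98\sum_{uu'\in E}(\delta_u-\delta_{u'})^2=\varepsilon-2\ell-\tfrac98\,\delta^\top(I+\mathbf A)\delta.$$
By (EC.7),
$$G\le\varepsilon-2\ell-\frac{9x^2}{8k}.\tag{EC.12}$$
By the lower bound, a maximizer has $G\ge\varepsilon-\varepsilon^2$. Hence $2\ell\le\varepsilon^2$.

By (EC.10), $|t_e|\le\sqrt\varepsilon$. So (EC.11) gives $G\le9(1+\sqrt\varepsilon)x+2\ell$, and thus $x\ge\varepsilon/9-O(\varepsilon^{3/2})$. Substituting this into (EC.12) proves (EC.8).

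*Conclusion.* For distinct values of $k\le\nu$, the main terms in (EC.8) differ by at least $\varepsilon^2/(72\nu^2)$. The remainder is $O(\varepsilon^2\nu^{-5/2})$. An error of $S^{-14}\le\nu^{-14}$ in $v^\circ$ causes an error of at most $36\varepsilon^2\nu^{-3}$ in $\max G$. For large $\nu$, such an approximation therefore determines $k$. ∎

## EC.6. Proof of Theorem 6

Treat each triple $(s,a,\xi)$ with $\xi\ne\dagger$ as a separate edge from $s$ to $f(s,a,\xi)$, with probability $\theta_{l(s,a),\xi}$. The path expansion in Lemma 1 and the proof of Lemma 2 allow parallel edges without change.

As in Lemma 1, the mass of unobserved outcomes can be moved to $\dagger$. The remaining region is compact and convex in the coordinates $\log\theta_{l\xi}$. The logarithms of the edge probabilities are a linear image of these coordinates. Hence Theorem 1 applies.

In $\Phi+\lambda(D-\rho)$, the coefficient of $\log\theta_{l\xi}$ is $-m_{l\xi}$. So (EC.1) and (EC.2) hold with the rows $\theta_l$ in place of $p_{sa}$. The proof of Theorem 2 uses only these identities, Lemmas 1 and 2, the saddle point, and the freedom to vary each row separately. It therefore applies to the rows $\theta_l$.

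Finally, $m$ is still linear in $(z,\lambda)$. The program remains concave and of polynomial size, so the proof of Theorem 3 applies. ∎
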